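# Rank Lower Bounds for Spectral Guidance from the Denoising Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Guidance (Moreira et al., 2026) controls a diffusion model through the $K$ leading singular functions of its conditional expectation operator. We bound what can be gained by raising $K$. Our main result is a dimension-free lower bound on the singular values in terms of a $k$-means error and a denoising loss. It holds for every non-constant prior with finite variance for which the operator is compact.

Suppose that the optimal denoising loss is of order $t^{1-\alpha}$, with $0<\alpha<1$, for noise variances $t\in[t_0,1]$. In this range, a worst-case squared truncation error of $1/2$ requires rank $\exp(\Omega(t^{-\alpha/(1+\alpha)}))$, whichever features are used. The rank-$K$ spectral estimate of the clean sample has only $O((\log K)^{1+\alpha})$ degrees of freedom. If the denoiser is also Lipschitz, bounded-strength spectral guidance confined to noise levels well below $(\log K)^{-1-1/\alpha}$ barely changes the output of an exact sampler. A Gaussian prior attains all three exponents.

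## 1. Introduction

Guiding a diffusion model toward a clean-data signal $h$ requires the posterior mean $\mathbb E[h(X_0)\mid X_t]$. Moreira et al. (2026) expand this mean in the singular functions of the conditional expectation operator and keep $K$ terms. One learned basis then serves labels, text embeddings and masks. They bound the squared error by $\sigma_{t,K+1}^2\|h\|^2$ and show that the nontrivial singular values vanish as the noise grows.

This leaves open how large $K$ must be at a given noise level. The question matters for fine control. The authors note that inverse problems impose far more constraints than their basis has modes. One might hope that a rank comparable to the number of constraints would suffice, at least for well-structured data.

We show that the denoising loss curve alone obstructs this. When the loss follows a power law, there are very many nonlinear functions of the coarse content of a sample that survive the noise almost perfectly. The leading singular functions must be at least as stable as these. At low noise they therefore describe what the sampler has already decided.

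The proof has three steps. We first average the denoiser to obtain a map that is close to the identity and stable under noise. We then place a Gaussian kernel of varying bandwidth on the image of this map. The kernel has large effective rank and is itself stable, so a trace inequality yields many singular values near one.

Our contributions are:

- **A lower bound for general priors.** Theorem 4.1 bounds the higher singular values from below. It assumes no density, log-concavity or manifold structure, and its constants do not depend on the dimension.
- **Limits on guidance.** Under a power-law loss, the truncated denoiser has polylogarithmically many degrees of freedom (Corollary 5.2). With a Lipschitz denoiser, the window for bounded-strength guidance closes at a noise level that is only polylogarithmically small in $K$ (Theorem 5.3).
- **Sharpness.** Among priors whose loss is of order $t^{1-\alpha}$, a Gaussian attains the best possible exponents (Proposition 6.1).

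## 2. Related Work

**Spectra of the Gaussian channel.** The closest general bounds that we know concern the second singular value. Klartag and Ordentlich (2024) bound it from below using the denoising loss. For log-concave priors they also bound it using the Poincaré constant, building on Klartag and Putterman (2021). Linear test functions reach at most $d$ nonconstant modes. The elementary inequality $\sum_k\sigma_{t,k}^2\ge e^{I(X_0;X_t)}$ involves all modes, but does not make any nontrivial one large.

**Rank and truncation.** Spectral self-supervised objectives recover the leading eigenspace of a two-view operator (HaoChen et al., 2021), and Luthra et al. (2026) study which tasks survive projection onto it. Wang (2026) proves approximation lower bounds for ridge functions under a Gaussian measure. Karimian et al. (2026) determine how many principal directions a truncated sampler needs for Gaussian power-law data. In manifold learning, harmonics of slow coordinates are known to displace other coordinates (Gerber et al., 2007; Dsilva et al., 2018). Our Gaussian example is an instance of this effect.

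**Techniques.** Bounding higher eigenvalues with localized test functions goes back to Korevaar (1993). Kelner et al. (2011) do so from a metric in which no large set collapses, and our $k$-means hypothesis plays a similar role. Our trace step follows the averaging idea of Kröger (1992). The bandwidths are a quadratic version of the facility-location radii of Mettu and Plaxton (2003), whose sum Bădoiu et al. (2005) related to the optimal cost. Lemma 4.2 is due to Leung and Barron (2006).

The new point is that the loss curve of an otherwise arbitrary prior controls exponentially many singular values, with optimal exponents.

## 3. Preliminaries

**Diffusion.** Let $X_0\sim p_0$ be a non-constant random vector in $\mathbb R^d$ with finite variance. Set $X_t=X_0+B_t\sim p_t$, where $B$ is an independent Brownian motion. This is the DDPM forward process after rescaling, with $t=(1-\bar\alpha)/\bar\alpha$.

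**Conditional operator.** Define $T_t:L^2(p_0)\to L^2(p_t)$ by $T_tf(y)=\mathbb E[f(X_0)\mid X_t=y]$. It acts on vector-valued functions coordinatewise. We assume throughout that $T_t$ is compact. This holds for Gaussian priors and for compactly supported ones (Moreira et al., 2026).

Write $1=\sigma_{t,1}\ge\sigma_{t,2}\ge\cdots$ for the singular values, and put $\lambda_{t,k}=\sigma_{t,k}^2$. The right and left singular functions are $\psi_{t,k}$ and $\phi_{t,k}$. Let $\Pi_{t,K}$ be the projection onto $\psi_{t,1},\dots,\psi_{t,K}$, so our rank counts the constant mode. Spectral Guidance replaces $T_th$ by $T_t\Pi_{t,K}h$.

By the Eckart–Young theorem, for every $K$-dimensional subspace of $L^2(p_t)$ there is a unit $h$ such that $T_th$ is at distance at least $\sigma_{t,K+1}$ from it. Lower bounds on $\sigma_{t,K+1}$ therefore apply to every choice of features.

**Denoising loss.** Let $\mathcal E_t(f,g)=\langle f,(I-T_t^*T_t)g\rangle$ and $\mathcal E_t(f)=\mathcal E_t(f,f)$. If $X_0'$ is a conditionally independent copy of $X_0$ given $X_t$, then

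$$
\mathcal E_t(f)=\mathbb E|f(X_0)-T_tf(X_t)|^2=\tfrac12\,\mathbb E|f(X_0)-f(X_0')|^2. \tag{1}
$$

The optimal denoiser is $m_t=T_t\,\mathrm{id}$, and its loss is $\ell(t)=\mathcal E_t(\mathrm{id})>0$.

**Degrees of freedom.** An estimator $\hat m$ has $t^{-1}\mathbb E\langle \hat m(X_t),X_t-X_0\rangle$ degrees of freedom. This equals its mean divergence when its Jacobian is integrable (Stein, 1981; Efron, 2004). A linear projection of rank $r$ has exactly $r$. For scalar $f$, the tower property gives

$$
\mathbb E\big[T_tf(X_t)\,(X_t-X_0)_j\big]=\langle f,x_j\rangle-\langle T_tf,T_tx_j\rangle=\mathcal E_t(f,x_j). \tag{2}
$$

The degrees of freedom of $m_t$ and of its rank-$K$ truncation are therefore

$$
D(t)=\frac{\ell(t)}t,\qquad D_K(t)=\frac{\mathcal E_t(\Pi_{t,K}\,\mathrm{id})}{t}\le D(t).
$$

**Quantization.** The $N$-means error of a law $\mu$ is

$$
q_N(\mu)=\inf_{|\mathcal C|\le N}\int\operatorname{dist}(z,\mathcal C)^2\,d\mu(z).
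$$

We write $q_N=q_N(p_0)$.

## 4. Lower Bounds on the Diffusion Spectrum

### 4.1 General Priors

Suppose that the denoiser at noise level $\tau$ reconstructs the data better than any codebook of $N$ points. The next theorem shows that almost $N$ modes then survive at lower noise.

> **Theorem 4.1 (Spectral lower bound).** Let $N\ge2$, $\tau>0$ and $\gamma\in(0,1]$ satisfy
> $$(1+\gamma)^2\,\ell(\tau)\le q_N. \tag{3}$$
> For $t>0$, put $\beta=1080\,t/(\gamma^2\tau)$. Then
> $$\sigma_{t,K+1}\ge N^{-\beta}\qquad\text{for every integer }1\le K\le N^{1-\beta}/34.$$

Call $\vartheta$ a *freezing level for rank $K$* if $\lambda_{t,K}\ge e^{-t/\vartheta}$ for all $t\le\vartheta$. Well below this level, $X_t$ nearly determines all $K$ clean features.

If (3) holds with $N=(34K)^2$, the theorem gives

$$
\lambda_{t,K+1}\ge e^{-t/\vartheta}\quad\text{for }t\le\frac{\gamma^2\tau}{2160},\qquad\text{where }\vartheta=\frac{\gamma^2\tau}{4320\log(34K)}. \tag{4}
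$$

In particular, this $\vartheta$ and every smaller one are freezing levels.

### 4.2 Power-Law Loss

Condition (3) can be checked from the loss alone.

> **Lemma 4.2 (Leung and Barron, 2006).** For all $s>0$ and $N\ge1$, we have $\ell(s)\le q_N+4s\log N$.

For example, if $\ell(\tau)\le\ell(s)/8$, then (3) holds with $\gamma=1$ whenever $\log N\le D(s)/8$. Thus two values of the loss can certify a number of stable modes that is exponential in the degrees of freedom.

We apply this to priors that satisfy, for some $\alpha\in(0,1)$, $A\ge1$ and $t_0\in(0,1)$,

$$
A^{-1}t^{1-\alpha}\le\ell(t)\le A\,t^{1-\alpha}\qquad(t_0\le t\le1). \tag{P}
$$

From now on, positive constants $c$ and $C$ depend only on $\alpha$ and $A$.

> **Corollary 4.3 (Required rank).** Assume (P). There is $c>0$ such that, with $\vartheta_K=c(\log K)^{-1-1/\alpha}$,
> $$\lambda_{t,K+1}\ge e^{-t/\vartheta_K}\qquad\text{for }t\in[t_0,1]\text{ and }2\le K\le\exp(c\,t^{-\alpha}).$$
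> Moreover, $\vartheta_K$ is a freezing level for rank $K\ge2$ whenever $\vartheta_K\ge t_0$.

Consequently, if $K\ge2$ features achieve worst-case squared error at most $1/2$ at a level $t\in[t_0,1]$, then $\log K\ge c'\,t^{-\alpha/(1+\alpha)}$.

## 5. Limits of Guidance

The signals that attain the worst-case error could be artificial. We now treat the signal $h=\mathrm{id}$, which underlies linear inverse problems, and then the sampler itself.

### 5.1 Steerable Directions

Define the *steerable dimension*

$$
J_K(t)=\sum_{j=1}^d\ \sup_\phi\ \frac{(\mathbb E\,\partial_j\phi(X_t))^2}{\mathbb E|\nabla\phi(X_t)|^2}.
$$

Here $\phi$ ranges over the elements of $\operatorname{span}\{\phi_{t,k}\}_{k\le K}$ for which the denominator is finite and nonzero, and an empty supremum is zero.

The $j$th term is the squared cosine of the angle between the constant field $e_j$ and the available gradient fields. Hence $J_K$ does not depend on the orthonormal basis, the guidance coefficients or the guidance strength. For $K$ independent linear features, the same quantity equals $K$.

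> **Theorem 5.1 (Degrees of freedom).** If $\vartheta$ is a freezing level for rank $K$, then for all $t\le\vartheta$,
> $$D_K(t)\le2D(\vartheta),\qquad J_K(t)\le2e\,D(\vartheta).$$

> **Corollary 5.2.** Let $K\ge2$ and $t\in[t_0,1]$.
>
> (a) Under (P), $D_K(t)\le C(\log K)^{1+\alpha}$. If also $t\le\vartheta_K$, then $J_K(t)\le C(\log K)^{1+\alpha}$.
>
> (b) If instead $|\ell(s)-\log(s/t_0)|\le A$ for $s\in[t_0,1]$, then $D_K(t)\le C(\log K)^2\,(1+\log(1/t_0))^3$.

Under (P), retaining a fixed fraction of the denoiser's degrees of freedom thus takes rank $\exp(\Omega(D(t)^{1/(1+\alpha)}))$. Part (b) is the borderline case $\alpha=1$. It includes the Gaussian with variances $1/j$ and $t_0=1/d$, a standard scale-invariant image model.

### 5.2 Guidance Window

Fix a grid $t_1>\dots>t_n>t_{n+1}=0$ with steps $\Delta_i=t_i-t_{i+1}$. The unguided sampler moves from a state $y$ by drawing from the exact law of $X_{t_{i+1}}$ given $X_{t_i}=y$. The guided sampler first applies the shift

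$$
y\ \leftarrow\ y+\Delta_i\,\nabla\hat h_i(y)^\top w_i(y),\qquad \hat h_i=T_{t_i}\Pi_{t_i,K}h,\qquad |w_i|\le\kappa. \tag{5}
$$

The signal $h\in L^2(p_0)$ may be vector-valued, and the functions $w_i$ are measurable and otherwise arbitrary. This covers guidance of strength $\kappa$ with any differentiable $1$-Lipschitz loss.

> **Theorem 5.3 (The window closes).** Let $\vartheta$ be a freezing level for rank $K$, and let $t_1\le\vartheta$. Suppose that each $m_{t_i}$ is $L$-Lipschitz, with $L\ge1$. Start both samplers from the same law, whose density relative to $p_{t_1}$ is at most $H$. Then their output laws satisfy
> $$\mathrm{TV}(\text{guided},\text{unguided})\le\tfrac12\,L\kappa\,\|h\|\sqrt{H\,t_1/\vartheta}.$$

Log-concave priors have $L=1$ (Brascamp and Lieb, 1976). Under (P), the theorem applies with $\vartheta=\vartheta_K$ whenever $\vartheta_K\ge t_0$.

## 6. Sharpness

> **Proposition 6.1 (Gaussian priors attain the exponents).** Let $0<\alpha<1$, and let $p_0$ be a centered Gaussian with independent coordinates of variances $\rho_j=j^{-1/\alpha}$, $j\le d$. Then (P) holds with $t_0=d^{-1/\alpha}$ and $A$ depending only on $\alpha$. For $t\in[t_0,1]$ and $K\ge2$:
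>
> (a) If $K\le\exp(t^{-\alpha})$, then $\lambda_{t,K}\le\exp(-c\,t(\log K)^{1+1/\alpha})$.
>
> (b) The range of $\Pi_{t,K}$ contains every coordinate $x_j$ with $j\le\max\{1,c(\log K)^{1+\alpha}\}$. This holds for all $t>0$. In particular, for $t\in[t_0,1]$,
> $$D_K(t)\ge c\min\{t^{-\alpha},(\log K)^{1+\alpha}\},\qquad J_K(t)\ge c\min\{d,(\log K)^{1+\alpha}\}.$$
>
> (c) If $t\le\vartheta_K/2$, then $\phi_{t,1},\dots,\phi_{t,K}$ depend only on the first $C(\log K)^{1+\alpha}$ coordinates.

**Optimal exponents.** Parts (a) and (b) match Corollaries 4.3 and 5.2(a). For Theorem 5.3, take $h=x_j/\sqrt{\rho_j}$ and $w_i=\kappa$. Untruncated guidance translates the output value of $h$ by

$$
\kappa\sum_i\frac{\Delta_i\rho_j}{(\rho_j+t_i)^2}\ \longrightarrow\ \frac{\kappa\,t_1}{\rho_j+t_1} \tag{6}
$$

as the grid is refined. When $\vartheta_K\ge t_0$, part (b) supplies a coordinate with $\rho_j$ of order $\vartheta_K$ for which truncation changes nothing. So the window does stay open down to noise levels of order $\vartheta_K$.

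**Arbitrary losses.** By (c), guidance at levels $t_0\le t\le\vartheta_K/2$ has no effect at all on the later coordinates of this prior. This holds for every loss and every strength.

**The spectral transition.** Moreira et al. observe a transition in the leading eigenvalues and relate it to the guidance window. In our example, as long as $\vartheta_K\ge t_0$, the eigenvalue $\lambda_{t,K}$ passes $1/2$ at

$$
\log(1/t)=(1+1/\alpha)\log\log K+O(1).
$$

This location depends on the rank, but so weakly that it could be mistaken for a property of the data alone.

## 7. Limitations

**Constants.** We have not optimized the constants in Theorem 4.1, and they are too large for useful numerical predictions at current ranks. Appendix B.2 gives exact counts in one model. We have not tested (P) on trained models.

**Exact features.** Section 5 concerns the exact leading singular functions. A trained network only approximates them and may retain other useful directions. The worst-case bounds of Section 4 apply to all features.

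**Scope of the sampler bound.** Theorem 5.3 needs exact reverse transitions, a Lipschitz denoiser and bounded strength. It covers a log-likelihood loss only after clipping. It does not limit guidance above the freezing level, so it is consistent with the reported success on coarse attributes.

## 8. Conclusion

The denoising loss limits how fast the diffusion spectrum can decay. Under a power-law loss, a rank-$K$ spectral basis retains at most order $(\log K)^{1+\alpha}$ degrees of freedom of the denoiser, and this exponent is optimal. For such data, fine control calls for a different way of selecting features, since raising the rank helps only polylogarithmically.

## Appendix A. Theoretical Results

The proofs are arranged as follows.

- **A.1** constructs a stable approximation of the identity.
- **A.2** builds a kernel of large effective rank from the quantization error.
- **A.3** combines the two to prove Theorem 4.1.
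- **A.4** proves Lemma 4.2 and Corollary 4.3.
- **A.5** proves Theorem 5.1 and Corollary 5.2.
- **A.6** proves Theorem 5.3.

### A.1 The Averaged Denoiser

> **Lemma A.1.** For $\tau>0$, let $F(x)=\mathbb E[m_\tau(X_\tau)\mid X_0=x]$, and set
> $$b=\mathbb E|X_0-F(X_0)|^2,\qquad v=\mathbb E|m_\tau(X_\tau)-F(X_0)|^2.$$
> Then $b+v=\ell(\tau)$, and $\mathcal E_t(F)\le(t/\tau)\,v$ for all $t\le\tau$.

*Proof.* The identity is the bias–variance decomposition conditional on $X_0$.

Let $G(X_t)=\mathbb E[m_\tau(X_\tau)\mid X_t]$. By the Markov property, this is also the conditional mean given $(X_0,B_t)$. Condition on $X_0=x$. The function $z\mapsto m_\tau(x+\sqrt\tau z)-F(x)$ has mean zero under the standard Gaussian law.

The standard Gaussian vectors $B_\tau/\sqrt\tau$ and $B_t/\sqrt t$ have correlation $r=\sqrt{t/\tau}$. Conditioning on the second multiplies Hermite coefficients of degree $k$ by $r^k$ (Mehler's formula; Gebelein, 1941). The coefficient of degree zero vanishes, so averaging over $x$ gives

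$$
\mathbb E|G(X_t)-F(X_0)|^2\le r^2v.
$$

By (1), $\mathcal E_t(F)$ is the least error in predicting $F(X_0)$ from $X_t$, so it is at most $r^2v$. ∎

### A.2 A Kernel Adapted to the Quantization Error

Let $\mu$ be a law on $\mathbb R^d$ with finite variance. Fix $N\ge2$ and suppose that $\theta:=q_N(\mu)/N>0$. Define $R(z)>0$ by

$$
\int\big(R(z)-|z-y|\big)_+^2\,d\mu(y)=\theta.
$$

As a function of the radius, the integral is continuous, runs from $0$ to $\infty$, and increases strictly wherever it is positive. So $R$ is well defined. The triangle inequality shows that $R$ is $1$-Lipschitz. Writing $\mathsf B(z,r)$ for the open ball, the definition gives

$$
R(z)^2\,\mu\big(\mathsf B(z,R(z))\big)\ge\theta,\qquad R(z)^2\,\mu\big(\mathsf B(z,R(z)/2)\big)\le4\theta. \tag{7}
$$

The first inequality implies that $R(z)\to\infty$ as $|z|\to\infty$. Put $S=\int R^2\,d\mu$, which is finite.

> **Lemma A.2.** We have $S\ge q_N(\mu)/4$.

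*Proof.* Start with $U_1=\mathbb R^d$. While the closed set $U_i$ is nonempty, choose a minimizer $z_i$ of $R$ on it and put

$$
R_i=R(z_i),\qquad U_{i+1}=\{z\in U_i:|z-z_i|\ge2R(z)\}.
$$

For $j<i$ we have $|z_i-z_j|\ge2R_i\ge R_i+R_j$. Hence the balls $\mathsf B(z_i,R_i)$ are disjoint.

Every $y\in\mathsf B(z_i,R_i)$ satisfies $R(y)\ge R_i/2$. If $y\in U_i$, this follows from minimality. Otherwise $|y-z_j|<2R(y)$ for some $j<i$, and then $2R_i\le|z_i-z_j|<R_i+2R(y)$.

By (7), each ball therefore contributes at least $\theta/4$ to $S$. So the procedure stops after $n\le4S/\theta$ steps. At that point every $z$ is within $2R(z)$ of some center.

If $n\le N$, these centers show that $q_N(\mu)\le4S$. If $n>N$, then $4S\ge N\theta=q_N(\mu)$. ∎

> **Lemma A.3.** There is a kernel $g(z,z')=\sum_ig_i(z)g_i(z')$, with countably many real functions $g_i$, such that:
>
> (a) $g(z,z)=R(z)^2$.
>
> (b) $\iint g(z,z')f(z)f(z')\,d\mu\,d\mu\le(17S/N)\,\|f\|^2$ for all $f\in L^2(\mu)$.
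>
> (c) If $W$ and $W'$ both have law $\mu$ and $u:=\mathbb E|W-W'|^2/S\le1/7$, then $\mathbb E\,g(W,W')\ge S\,N^{-135u}$.

*Proof.* Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. For $j\in\mathbb Z$, put

$$
\chi_j(z)=\chi(\log_2R(z)-j),\qquad a_j(z)=R(z)\chi_j(z).
$$

Then $\sum_j\chi_j^2=1$, and $a_j(z)\ne0$ implies $2^{j-1}<R(z)<2^{j+1}$.

The curve $r\mapsto(r\chi(\log_2r-j))_j$ is continuous and piecewise smooth, with squared speed $1+(\pi/(2\log2))^2<7$. Since $R$ is $1$-Lipschitz,

$$
\sum_j\big(a_j(z)-a_j(z')\big)^2\le7|z-z'|^2. \tag{8}
$$

Define

$$
g(z,z')=\sum_ja_j(z)\,a_j(z')\,N^{-16|z-z'|^2/4^j}.
$$

Writing each Gaussian factor as $e^{-s|z|^2}e^{-s|z'|^2}e^{2s\langle z,z'\rangle}$ and expanding the last term in monomials gives the functions $g_i$. Property (a) is immediate.

**Operator norm.** The $j$th Gaussian factor is at most $1/N$ when $|z-z'|\ge2^{j-2}$. Hence

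$$
0\le g(z,z')\le\sum_ja_j(z)a_j(z')\,\mathbf 1\{|z-z'|<2^{j-2}\}+\frac{R(z)R(z')}N.
$$

The last term contributes at most $(S/N)\|f\|^2$ to the quadratic form.

For the sum, bound the product of $a_j(z)|f(z)|$ and $a_j(z')|f(z')|$ by the mean of their squares, and use symmetry. Since $2^{j-2}<R(z)/2$ whenever $a_j(z)\neq0$, its contribution is at most

$$
\int f(z)^2R(z)^2\,\mu\big(\mathsf B(z,R(z)/2)\big)\,d\mu(z)\le4\theta\|f\|^2,
$$

by (7). Lemma A.2 gives $4\theta\le16S/N$, which proves (b).

**Stability.** Let $S'=\mathbb E\sum_ja_j(W)a_j(W')$. By (8),

$$
S'\ge S(1-7u/2)\ge S/2.
$$

Also,

$$
\sum_j4^{-j}a_j(z)a_j(z')\le4\sum_j\chi_j(z)\chi_j(z')\le4.
$$

Apply Jensen's inequality to the law of $(j,W,W')$ obtained by weighting with $a_j(W)a_j(W')/S'$. This gives

$$
\mathbb E\,g(W,W')\ge S'\,N^{-64\,\mathbb E|W-W'|^2/S'}\ge S\,(1-7u/2)\,N^{-128u}.
$$

Finally, $1-s\ge4^{-s}$ on $[0,1/2]$, so $1-7u/2\ge2^{-7u}\ge N^{-7u}$. ∎

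### A.3 Proof of Theorem 4.1

Since $K\ge1$, we have $\beta<1$, and in particular $t<\tau$. Take $F$ from Lemma A.1, and let $\mu$ be the law of $F(X_0)$.

**The image is spread out.** The triangle inequality in $L^2$ and (3) give

$$
\sqrt{q_N(\mu)}\ge\sqrt{q_N}-\sqrt{\ell(\tau)}\ge\gamma\sqrt{\ell(\tau)}>0.
$$

So Appendix A.2 applies, and $S\ge\gamma^2\ell(\tau)/4$.

**The image is stable.** Let $W=F(X_0)$ and $W'=F(X_0')$, with $X_0'$ as in (1). By Lemma A.1, $\mathbb E|W-W'|^2\le2(t/\tau)\ell(\tau)$. Thus

$$
u\le\frac{8t}{\gamma^2\tau}=\frac{\beta}{135}<\frac17.
$$

Put $f_i=g_i\circ F$ and $r=N^{-\beta}$. Lemma A.3(a) and (c) give

$$
\sum_i\|f_i\|^2=S,\qquad\sum_i\|T_tf_i\|^2=\mathbb E\,g(W,W')\ge rS. \tag{9}
$$

**Trace inequality.** For a unit $\psi\in L^2(p_0)$, apply Lemma A.3(b) to $f(z)=\mathbb E[\psi(X_0)\mid W=z]$, which has norm at most one. This yields $\sum_i\langle f_i,\psi\rangle^2\le17S/N$. Therefore

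$$
\sum_i\|\Pi_{t,K}f_i\|^2\le\frac{17KS}N\le\frac{rS}2. \tag{10}
$$

Write $\lambda=\lambda_{t,K+1}$. Every $f$ satisfies $\|T_tf\|^2\le\lambda\|f\|^2+(1-\lambda)\|\Pi_{t,K}f\|^2$. Summing over the $f_i$ and using (9) and (10),

$$
r\le\lambda+(1-\lambda)\,r/2.
$$

The right side increases strictly with $\lambda$. At $\lambda=r^2$ it equals $r^2+r(1-r)(1+r)/2$, which is at most $r$. Hence $\lambda\ge r^2$, that is, $\sigma_{t,K+1}\ge N^{-\beta}$. ∎

### A.4 From the Loss Curve to the Spectrum

*Proof of Lemma 4.2.* We recall the argument of Leung and Barron. For a codebook $\mathcal C$ with at most $N$ points, let

$$
\hat m(y)=\sum_{z\in\mathcal C}\pi_z(y)\,z,\qquad \pi_z(y)\propto e^{-|y-z|^2/(4s)}.
$$

Differentiation gives $2s\operatorname{div}\hat m=\sum_z\pi_z|z-\hat m|^2$. Stein's unbiased estimate of the risk is therefore

$$
|\hat m-y|^2+2s\operatorname{div}\hat m-ds=\sum_z\pi_z|z-y|^2-ds.
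$$

The weights $\pi$ minimize $\sum_z\pi_z|z-y|^2+4s\sum_z\pi_z\log\pi_z$ over probability vectors, and their entropy is at most $\log N$. So the display is at most $|z^*-y|^2+4s\log N-ds$ for every $z^*\in\mathcal C$.

Choose $z^*$ nearest to $X_0$, set $y=X_s$, and take expectations. This gives $\ell(s)\le\mathbb E\operatorname{dist}(X_0,\mathcal C)^2+4s\log N$. ∎

*Proof of Corollary 4.3.* Set

$$
N=(34K)^2,\qquad s=(8A\log N)^{-1/\alpha},\qquad\tau=(8A^2)^{-1/(1-\alpha)}s.
$$

Suppose that $\tau\ge t_0$. Then (P) applies at $s$ and $\tau$, and gives $\ell(s)\ge8s\log N$. By Lemma 4.2,

$$
q_N\ge\frac{\ell(s)}2\ge\frac{s^{1-\alpha}}{2A}=4A\tau^{1-\alpha}\ge4\ell(\tau).
$$

Thus (4) holds with $\gamma=1$.

For $K\ge2$, the level $\tau$ is of order $(\log K)^{-1/\alpha}$. Choose $c$ small enough that $\vartheta_K$ is at most the $\vartheta$ in (4), and that $\log K\le ct^{-\alpha}$ implies $t\le\tau/2160$.

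It remains to check that $\tau\ge t_0$. For the first claim, $t_0\le t\le\tau$. For the second, $t_0\le\vartheta_K\le\tau$. ∎

### A.5 Degrees of Freedom

*Proof of Theorem 5.1.* Write $\Pi=\Pi_{t,K}$. The form $\mathcal E_t$ is diagonal in the singular basis, and $1-\lambda_{t,K}\le t/\vartheta$. So every $f$ satisfies

$$
\mathcal E_t(\Pi f)\le\min\big\{\mathcal E_t(f),\ (t/\vartheta)\|f\|^2\big\}. \tag{11}
$$

**The truncated denoiser.** Take $F$, $b$ and $v$ from Lemma A.1 with $\tau=\vartheta$. Use the first bound in (11) for $F$ and the second for $\mathrm{id}-F$. Since $\mathcal E_t^{1/2}$ is a seminorm,

$$
\mathcal E_t(\Pi\,\mathrm{id})\le\frac t\vartheta\big(\sqrt v+\sqrt b\big)^2\le\frac{2t}\vartheta\,\ell(\vartheta).
$$

Dividing by $t$ gives $D_K(t)\le2D(\vartheta)$.

**The steerable dimension.** Any admissible $\phi$ equals $T_tf$ for some $f=\Pi f$, and is smooth. Gaussian integration by parts conditional on $X_0$, followed by (2), gives

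$$
t\,\mathbb E\,\partial_j\phi(X_t)=\mathcal E_t(f,x_j)=\mathcal E_t(f,\Pi x_j).
$$

The Gaussian Poincaré inequality, also conditional on $X_0$, gives

$$
t\,\mathbb E|\nabla\phi(X_t)|^2\ge\|\phi\|^2-\|T_t^*\phi\|^2=\sum_{k\le K}\lambda_{t,k}(1-\lambda_{t,k})\langle f,\psi_{t,k}\rangle^2\ge e^{-1}\mathcal E_t(f).
$$

By Cauchy–Schwarz for $\mathcal E_t$, the $j$th term of $J_K(t)$ is at most $e\,\mathcal E_t(\Pi x_j)/t$. Summing over $j$ yields $J_K(t)\le eD_K(t)$. ∎

*Proof of Corollary 5.2.* (a) If $t\le\vartheta_K$, then $\vartheta_K\ge t_0$. So Theorem 5.1 applies, with $D(\vartheta_K)\le A\vartheta_K^{-\alpha}$. If $t>\vartheta_K$, then $D_K(t)\le D(t)\le A\vartheta_K^{-\alpha}$. In both cases, $\vartheta_K^{-\alpha}$ is of order $(\log K)^{1+\alpha}$.

(b) Set

$$
\Lambda=1+\log(1/t_0),\quad N=(34K)^2,\quad s=\frac1{\log N},\quad\tau=e^{-2A-5}s,\quad\gamma=\frac1{3\Lambda}.
$$

Let $\vartheta$ be given by the formula in (4). It is of order $(\Lambda\log K)^{-2}$.

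If $t>\vartheta$, then $D_K(t)\le D(t)\le(\Lambda+A)/\vartheta$.

Otherwise $\tau\ge t_0$. Lemma 4.2 and the hypothesis give

$$
q_N\ge\log(s/t_0)-A-4,\qquad\ell(\tau)\le\log(s/t_0)-A-5\le\Lambda.
$$

Hence $q_N/\ell(\tau)\ge1+1/\Lambda\ge(1+\gamma)^2$, and $\vartheta$ is a freezing level. Theorem 5.1 gives $D_K(t)\le2(\Lambda+A)/\vartheta$. ∎

### A.6 Proof of Theorem 5.3

**Size of the guidance field.** For scalar $f$, differentiating Bayes' formula gives

$$
\nabla T_tf(y)=t^{-1}\operatorname{Cov}(X_0,f(X_0)\mid X_t=y).
$$

At a grid time, the Lipschitz assumption therefore says that $\operatorname{Cov}(X_0\mid X_t=y)\preceq LtI$ for every $y$. Cauchy–Schwarz then gives $\mathbb E|\nabla T_tf(X_t)|^2\le L\,\mathcal E_t(f)/t$. Summing over the coordinates of $h$ and using (11),

$$
\mathbb E\|\nabla\hat h_i(X_{t_i})\|_{\mathrm{HS}}^2\le L\|h\|^2/\vartheta. \tag{12}
$$

**One step.** Write $t=t_i$, $t'=t_{i+1}$ and $\Delta=\Delta_i$. The reverse transition is the exponential family

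$$
Q_y(dx)\propto\exp\!\Big(\frac{\langle y,x\rangle}\Delta-\frac{|x|^2}{2\Delta}\Big)\,p_{t'}(dx),
$$

with natural parameter $y/\Delta$. By the Brownian bridge formula, its covariance is

$$
\frac{\Delta^2}{t^2}\operatorname{Cov}(X_0\mid X_t=y)+\frac{\Delta t'}t\,I\preceq L\Delta I.
$$

This covariance is the Hessian of the log-partition function. Taylor's theorem gives

$$
\mathrm{KL}(Q_y\,\|\,Q_{y+\xi})\le \frac{L|\xi|^2}{2\Delta}.
$$

**The whole path.** The unguided transitions carry $p_{t_i}$ to $p_{t_{i+1}}$. So the unguided state at time $t_i$ has density at most $H$ relative to $p_{t_i}$. The chain rule for relative entropy, together with (5) and (12), gives

$$
\mathrm{KL}(\text{unguided}\,\|\,\text{guided})\le\sum_i\frac L{2\Delta_i}\,\Delta_i^2\kappa^2H\,\frac{L\|h\|^2}\vartheta=\frac{L^2\kappa^2H\|h\|^2\,t_1}{2\vartheta}.
$$

Data processing and Pinsker's inequality complete the proof. ∎

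## Appendix B. Illustrative Examples

### B.1 Gaussian Prior

*Proof of Proposition 6.1.* Put $\nu=1/\alpha$. We have

$$
D(t)=\sum_{j\le d}(1+tj^\nu)^{-1}.
$$

Comparison with an integral bounds this by $Ct^{-\alpha}$. For $t\in[t_0,1]$, the first $\lfloor t^{-\alpha}\rfloor$ terms are at least $1/2$, so $D(t)\ge t^{-\alpha}/4$. This proves (P).

By Mehler's formula, the singular functions are products of Hermite polynomials. The eigenvalue with degrees $n\in\mathbb Z_{\ge0}^d$ is $\prod_j(1+tj^\nu)^{-n_j}$.

We count modes by the generating-function method used for partitions (Hardy and Ramanujan, 1918). Let $I_\alpha=\int_0^\infty\log(1+x^{-\nu})\,dx$, which is finite and at least $\log2$. For $u>0$,

$$
\prod_{j\ge1}\Big(1+\frac1{uj^\nu}\Big)\le\exp(I_\alpha u^{-\alpha}). \tag{13}
$$

(a) For $p\ge1$, Bernoulli's inequality and (13) give

$$
K\lambda_{t,K}^p\le\sum_k\lambda_{t,k}^p=\prod_{j\le d}\Big(1+\frac1{(1+tj^\nu)^p-1}\Big)\le\exp\big(I_\alpha(pt)^{-\alpha}\big).
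$$

Take $p=t^{-1}(2I_\alpha/\log K)^{1/\alpha}$, which is at least $1$ in the stated range. The right side becomes $\sqrt K$. Hence $\lambda_{t,K}\le K^{-1/(2p)}$, which is the claim.

(b) We have $\prod_i(1+ti^\nu)^{n_i}\ge1+t\sum_in_ii^\nu$. So any mode whose eigenvalue is at least that of $x_j$ satisfies $\sum_in_ii^\nu\le j^\nu$. For every $u>0$, the number of such modes is at most

$$
e^{uj^\nu}\prod_i\big(1-e^{-ui^\nu}\big)^{-1}\le\exp\big(uj^\nu+I_\alpha u^{-\alpha}\big).
$$

Here we used $(1-e^{-s})^{-1}\le1+1/s$ and (13).

With $u=j^{-\nu/(1+\alpha)}$, this equals $\exp((1+I_\alpha)j^{1/(1+\alpha)})$. It is at most $K$ when $j\le c(\log K)^{1+\alpha}$. For $j=1$ there are exactly two such modes.

Each retained coordinate contributes $(1+tj^\nu)^{-1}$ to $D_K(t)$ and $1$ to $J_K(t)$. This gives the two lower bounds.

(c) Suppose that $\rho_j<\vartheta_K/2$. Any mode with $n_j\ge1$ has eigenvalue at most

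$$
1-\frac t{\rho_j+t}<1-\frac t{\vartheta_K}\le\lambda_{t,K},
$$

where the last step uses Corollary 4.3. Such a mode is not retained. So only coordinates with $j\le(2/\vartheta_K)^\alpha$ appear. ∎

To verify (6), note that step $i$ shifts coordinate $j$ by $\kappa\Delta_i\sqrt{\rho_j}/(\rho_j+t_i)$. The remaining reverse transitions multiply this shift by $\rho_j/(\rho_j+t_i)$. Dividing by $\sqrt{\rho_j}$ and summing gives the formula.

### B.2 Exact Counts at Practical Ranks

Take the Gaussian prior with variances $1/j$ in dimension $d\ge200$. A mode of weight $m=\sum_jjn_j$ has eigenvalue between $e^{-mt}$ and $(1+mt)^{-1}$.

For $t\le1/200$ and $m\le19$, we have $e^{mt}<1+(m+1)t$. So all modes of weight at most $m$ precede all heavier modes. Modes of weight $m$ correspond to partitions of $m$. There are $684$ of weight at most $15$, and $2087$ of weight at most $19$.

Moreira et al. use $512$ and $2000$ nonconstant modes. In this model, those modes depend on at most $15$ and $19$ coordinates, respectively. At the same noise levels, at least $200$ coordinates have variance no smaller than the noise.

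### B.3 Simplex Prior

Theorem 4.1 applies only when $t$ is a small multiple of $\tau$. Some such restriction is necessary.

Let $p_0$ be uniform on the standard basis of $\mathbb R^M$, with $M\ge2N$. A cluster of $m$ points has total squared error $m-1$ about its mean, so $q_N\ge1/2$. Lemma 4.2, applied with all $M$ points, gives $\ell(\tau)\le1/8$ at $\tau=1/(32\log M)$. Hence (3) holds with $\gamma=1$.

By symmetry, $\lambda_{t,2}=\dots=\lambda_{t,M}$. Let $\bar x=\mathbb EX_0$. Jensen's inequality gives

$$
p_t(y)\ge\mathcal N(y;0,tI)\exp\big(\langle y,\bar x\rangle/t-1/(2t)\big).
$$

The Hilbert–Schmidt norm therefore satisfies

$$
\sum_k\lambda_{t,k}=\mathbb E\int\frac{p_t(y\mid X_0)^2}{p_t(y)}\,dy\le\mathbb E\exp\frac{|2X_0-\bar x|^2-1}{2t}\le e^{3/(2t)}.
$$

At $t=96\tau=3/\log M$, this gives $\lambda_{t,2}\le\sqrt M/(M-1)$, which tends to zero as $M\to\infty$ with $N$ fixed. So no dimension-free bound $\sigma_{t,2}\ge N^{-Ct/\tau}$ can hold for all $t$.
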